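# Extremes Are Not Multicollinear: Structured Estimation with Dependent Extreme-Value Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study high-dimensional regression when the covariates follow a multivariate extreme-value distribution. Guarantees for isotropic designs cover such covariates only when they are independent, and guarantees for correlated designs assume that multicollinearity is absent. We show that for extreme-value designs this assumption follows from a condition on pairs. If pairwise tail dependence is bounded by any constant below one, the restricted eigenvalue condition holds at every sparsity level $s$ with $O(s^{1+\alpha}\log p)$ samples, where $\alpha$ depends only on that constant. Gaussian designs have no such property. We prove that a polynomial overhead in $s$ is necessary, and we determine $\alpha$ up to an absolute factor. For coordinatewise estimation over the $\ell_1$ ball we find the exact minimax exponent, which is given by a harmonic measure.

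## 1 Introduction

Our setting is the linear model
$$y=X\theta^*+\omega, \tag{1}$$
in which $X\in\mathbb R^{n\times p}$ has i.i.d. rows, $\omega$ is sub-exponential noise, and $p$ may far exceed $n$. A structured $\theta^*$ is commonly estimated by
$$\hat\theta\in\operatorname*{argmin}_{\theta\in\mathbb R^p}\ \frac1{2n}\|y-X\theta\|_2^2+\lambda_nR(\theta) \tag{2}$$
for a norm $R$. The error is controlled by a restricted eigenvalue (RE) condition on $X$ [1, 2, 18].

Sivakumar, Banerjee and Ravikumar [23] analyzed (2) for isotropic sub-exponential rows, and obtained the RE condition for the Lasso from $O(s\log p)$ samples. Their motivating example, and the subject of their experiments, is extreme-value covariates such as precipitation maxima. However, uncorrelated components of a multivariate extreme-value vector are independent, whereas maxima at nearby stations are produced by the same storms. This leads to the question: *how collinear can dependent extreme-value covariates be?*

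Other work allows correlated rows or weaker tail assumptions [4, 11, 14, 16, 19, 22], and [10] shows the limits of Gaussian width bounds under heavy tails. The positive results in this literature assume non-degeneracy, through a population RE or small-ball condition. Such conditions involve many covariates at once, and the RE condition is NP-hard to check [9]. The classical pairwise criterion requires correlations of order $1/s$ [2].

For Gaussian designs that order cannot be improved. The $d$ row sums and $d$ column sums of a $d\times d$ Gaussian array have correlations at most $1/d$, and they are exactly collinear. Maxima behave differently. For the row and column maxima of an i.i.d. Gumbel array, the smallest eigenvalue of the covariance tends to $\pi^2/6-2\log2>0$.

We show that this behavior is general. Suppose that the pairwise dependence of an extreme-value vector with Gumbel margins is at most $\rho<1$. Then in every dimension its covariance satisfies
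$$u^T\Sigma u\ \ge\ c\,\min\{\|u\|_1^2,\lambda_{\max}(\Sigma)\}^{-\alpha}\qquad\text{for all }u\in S^{p-1}, \tag{3}$$
with $c,\alpha>0$ depending only on $\rho$. We deduce recovery bounds for (2) that assume nothing else about the design. For example, $O(s^{1.64}\log p)$ samples suffice for the Lasso when $\rho=1/2$. We also show that for every $\rho>0$, the order $s\log p$ of the isotropic case is insufficient.

Section 2 fixes the model and summarizes the results. Section 3 proves (3) and an $\ell_\infty$ version with optimal exponent. Section 4 treats the regularization parameter, the RE condition and the estimation error, and Section 5 concludes.

## 2 Background and Preliminaries

Throughout, $n,p\ge2$. Positive constants $c,C$ may vary between occurrences, and they depend at most on the parameters $\rho$ and $\alpha$ below.

### 2.1 Problem setup

**Extreme-value designs:** The multivariate extreme-value laws with standard Gumbel margins are exactly those of the form
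$$P(Z_1\le z_1,\dots,Z_p\le z_p)=\exp\Big(-\int\max_j e^{-z_j}f_j\,d\mu\Big), \tag{4}$$
where $f_1,\dots,f_p$ are probability densities with respect to a $\sigma$-finite measure $\mu$ [6]. Every extreme-value law takes this form after monotone transformations of its coordinates. The rows of $X$ are independent copies of $x=Z-EZ$. We write $\Sigma=\operatorname{Cov}(Z)$ and $\sigma(u)^2=u^T\Sigma u$, and $|u|$ is the vector with entries $|u_j|$.

The entries of $x$ are sub-exponential, but the vector need not be. Take $Z_j=\max\{\xi_0-\log p,\ \xi_j+\log(1-1/p)\}$ with independent Gumbel variables $\xi_j$. Then $p^{-1/2}\sum_jx_j$ has bounded variance, yet it exceeds $\sqrt p$ with probability at least $c/p$.

**Noise:** The $\omega_i$ are i.i.d., centered and independent of $X$, with $Ee^{|\omega_i|/2}\le2$. This includes standard Gaussian noise.

**Pairwise dependence:** For $0<t<1$ put
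$$d_{ij}(t)=2\int\min\{tf_i,(1-t)f_j\}\,d\mu\in[0,1].$$
Thus $1-d_{ij}/2$ is the Pickands function of the pair. Let $\mathcal E_p(\rho)$ be the class of laws (4) with $d_{ij}(t)\le\rho$ for all $i\ne j$ and all $t$.

The tail dependence coefficient is $\chi_{ij}=d_{ij}(1/2)$, and it equals $1$ only if $Z_i=Z_j$ almost surely. For exchangeable pairs, $\max_td_{ij}(t)=\chi_{ij}$ by concavity. In general $d_{ij}(t)\le2\min\{t,1-t,\chi_{ij}\max(t,1-t)\}\le2\chi_{ij}/(1+\chi_{ij})$. Hence any bound $\chi_{ij}\le\chi<1$ places the law in $\mathcal E_p(\rho)$ with $\rho=2\chi/(1+\chi)<1$.

**The exponents:** Let $0<\rho<1<r$. Let $U_r$ be the harmonic function on $\{|z|<r\}\setminus[0,\rho]$ with boundary values $1$ on the circle and $0$ on the segment. Define
$$\alpha(\rho,r)=\frac1{U_r(1)}-1,\qquad \alpha_\infty=\alpha(\rho,\sqrt2),\qquad\alpha_2=\alpha(\rho,2).$$
Comparing $U_r$ with the harmonic function $\operatorname{arcosh}((|z|+|z-\rho|)/\rho)$ by the maximum principle gives
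$$\frac{\operatorname{arcosh}(2r/\rho-1)}{\operatorname{arcosh}(2/\rho-1)}\le1+\alpha(\rho,r)\le\frac{\operatorname{arcosh}(2r/\rho+1)}{\operatorname{arcosh}(2/\rho-1)}. \tag{5}$$
So $\alpha_2\sim2\alpha_\infty\sim\log2/\log(1/\rho)$ as $\rho\to0$, and both exponents have order $(1-\rho)^{-1/2}$ as $\rho\to1$. Their ratio is bounded by an absolute constant. For $\rho=1/2$, (5) gives $\alpha_2<0.64$.

**Error set and deterministic bound:** Let $A$ consist of the vectors $\Delta/\|\Delta\|_2$ with $R(\theta^*+\Delta)\le R(\theta^*)+R(\Delta)/2$, and let $\Psi=\sup_{u\in A}R(u)$. If $\lambda_n\ge2R^*(X^T\omega/n)$ and $\inf_{u\in A}\|Xu\|_2^2/n\ge\kappa>0$, then [1, 18]
$$\|\hat\theta-\theta^*\|_2\le3\Psi\lambda_n/\kappa. \tag{6}$$
We will verify the RE condition on the sets $A_s=\{u\in S^{p-1}:\|u\|_1^2\le s\}$.

### 2.2 Contributions

Our central result, Theorem 1, turns a bound on pairwise dependence into a lower bound on the variance of every linear combination. We know of no earlier dimension-free bound of this kind for extreme-value laws. Theorems 3 and 4 show that the worst-case RE sample complexity on $A_s$ has exponent between $1+\alpha_\infty$ and $1+\alpha_2$. Theorem 5 shows that the minimax $\ell_\infty$ error over the $\ell_1$ ball is $n^{-1/(2+2\alpha_\infty)+o(1)}$.

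Several of our tools have precedents. Lemma 1 is an instance of the Poisson chaos expansion of a covariance [15], developed for max-stable laws in [5], and its sum is Tiago de Oliveira's correlation formula. Bounding an eigenvalue through a diagonally dominant Hadamard power is familiar from kernel matrices [20], and applying a test function to inner products goes back to Delsarte's method [7]. The optimization we use is that of stable analytic extrapolation [8], and complex analysis plays a similar role in population recovery [21]. Lemma 3 adapts the form of Maurey's argument used in [3, 4, 12] to unbounded entries. The estimator in Section 4.4 is a variant of the program in [13].

## 3 Relationship between Pairwise Dependence and Collinearity

We write $\Sigma$ as a sum of positive semidefinite matrices. We then recombine these matrices so that the off-diagonal entries nearly cancel.

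### 3.1 Covariance Expansion and Chebyshev Functions

**Lemma 1** *For $k\ge1$ let $D^{(k)}_{ij}=\int_0^1d_{ij}(t)^k\frac{dt}{t(1-t)}$. Each $D^{(k)}$ is positive semidefinite, and*
$$\Sigma=\sum_{k\ge1}\frac{D^{(k)}}{k2^k},\qquad D^{(k)}_{jj}=\int_0^1\frac{4z^{k-1}}{2-z}\,dz\le\frac4k. \tag{7}$$

*Proof:* Put $g_{ij}(a,b)=\int\min\{af_i,bf_j\}\,d\mu$. Hoeffding's covariance identity and (4), with $a=e^{-z_i}$ and $b=e^{-z_j}$, give
$$\Sigma_{ij}=\int_0^\infty\!\!\int_0^\infty e^{-a-b}\big(e^{g_{ij}(a,b)}-1\big)\frac{da\,db}{ab}.$$
Expand the exponential and substitute $(a,b)=(vt,v(1-t))$. Since $g_{ij}$ is homogeneous,
$$\int_0^\infty\!\!\int_0^\infty e^{-a-b}g_{ij}(a,b)^k\frac{da\,db}{ab}=(k-1)!\,2^{-k}D^{(k)}_{ij}. \tag{8}$$
This proves the expansion. Next, $g_{ij}(a,b)$ is the measure of $B_{i,a}\cap B_{j,b}$, where $B_{j,a}$ is the region under the graph of $af_j$. So (8) is the Gram matrix of the functions $\int_0^\infty e^{-a}\mathbb 1_{B_{j,a}}^{\otimes k}\,da/a$. The diagonal formula follows from $d_{jj}(t)=2\min(t,1-t)$. ∎

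**Set designs:** Our examples are Marshall–Olkin laws [17], for which $f_j=\mathbb 1_{S_j}$ and $\mu(S_j)=1$. Here $d_{ij}(t)=2\min(t,1-t)\mu(S_i\cap S_j)$. The law is in $\mathcal E_p(\rho)$ if all pairwise intersections have measure at most $\rho$. By (7),
$$\Sigma_{ij}=\varphi(\mu(S_i\cap S_j)),\qquad\varphi(z)=\sum_{k\ge1}c_kz^k,\qquad0<c_k\le\frac4{k^22^k}. \tag{9}$$
In particular $\varphi(2)<\infty$. The values $\varphi(1)=\pi^2/6$ and $c_1=2\log2$ give the array example of Section 1.

**Chebyshev functions:** The slit disc $\{|z|<r\}\setminus[0,\rho]$ is doubly connected and symmetric about the real axis. It therefore has a conformal map $\zeta$ onto an annulus $\{1<|\zeta|<Q\}$ that commutes with conjugation and sends $(\rho,r)$ onto $(1,Q)$. Since $U_r=\log|\zeta|/\log Q$, the number $q=\zeta(1)$ satisfies
$$Q=q^{1+\alpha(\rho,r)}. \tag{10}$$
By reflection, $J=(\zeta+\zeta^{-1})/2$ extends to a conformal map of the whole disc onto the ellipse with foci $\pm1$ and semi-axis sum $Q$. This map is real and increasing on $(-r,r)$, and $J([0,\rho])=[-1,1]$. For the Chebyshev polynomial $T_m$ we have $T_m\circ J=(\zeta^m+\zeta^{-m})/2$.

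Finally, $\alpha(\rho,r)$ is continuous in $r$. Indeed, for $r<r'$ the maximum principle gives $\frac{\log(r/\rho)}{\log(r'/\rho)}U_r\le U_{r'}\le U_r$ on the smaller disc.

### 3.2 A Lower Bound for the Variance

**Theorem 1** *The following hold for every law in $\mathcal E_p(\rho)$ and every $u\in\mathbb R^p$.*

*(a) If $\alpha>\alpha_\infty$, then for all $\epsilon\in(0,1]$,*
$$\|u\|_\infty\le C\big(\epsilon^{-\alpha}\sigma(u)+\epsilon\|u\|_1\big). \tag{11}$$

*(b) If $\alpha>\alpha_2$, then*
$$\|u\|_2^{1+\alpha}\le C\,\sigma(u)\,\sigma(|u|)^\alpha. \tag{12}$$
*In particular (3) holds, and $\lambda_{\min}(\Sigma)\ge c\,\lambda_{\max}(\Sigma)^{-\alpha}$.*

*Proof:* Choose $r>\sqrt2$ in case (a), and $r>2$ in case (b), such that $\alpha(\rho,r)<\alpha$. By (10), $q_0=Q^{1/(1+\alpha)}$ lies in $(1,q)$. For an integer $m$, let
$$h(z)=T_m(J(z))=\sum_{k\ge0}h_kz^k.$$
The coefficients are real, and $|h_k|\le Q^mr^{-k}$ by Cauchy's estimate. Define
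$$H=\sum_{k\ge1}h_{k-1}D^{(k)},\qquad\text{so that}\qquad H_{ij}=\int_0^1d_{ij}(t)\,h(d_{ij}(t))\frac{dt}{t(1-t)}.$$

We first examine the entries of $H$. Since $|h|\le1$ on $[0,\rho]$, (7) gives
$$|H_{ij}|\le D^{(1)}_{ij}\le2\Sigma_{ij}\le\pi^2/3\qquad(i\ne j). \tag{13}$$
Let $z_0\in(\rho,1)$ satisfy $\zeta(z_0)=q_0$. Then $h\ge-1$ on $[0,1]$ and $h\ge q_0^m/2$ on $[z_0,1]$. Hence there is $m_0=m_0(\rho,\alpha)$ such that for $m\ge m_0$,
$$H_{jj}=\int_0^1\frac{4h(z)}{2-z}\,dz\ge(1-z_0)q_0^m-4\ge cq_0^m. \tag{14}$$

We next compare $H$ with $\Sigma$. Lemma 1 gives $0\le u^TD^{(k)}u\le k2^k\sigma(u)^2$. In case (a), the Cauchy–Schwarz inequality for the form $D^{(k)}$ yields
$$|(Hu)_j|\le\sum_{k\ge1}|h_{k-1}|\sqrt{D^{(k)}_{jj}\,u^TD^{(k)}u}\le2Q^m\sigma(u)\sum_{k\ge1}r^{1-k}2^{k/2}\le CQ^m\sigma(u).$$
In case (b),
$$u^THu\le Q^m\sigma(u)^2\sum_{k\ge1}r^{1-k}k2^k\le CQ^m\sigma(u)^2.$$
On the other hand, (13) and (14) give
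$$|(Hu)_j|\ge cq_0^m|u_j|-\tfrac{\pi^2}3\|u\|_1,\qquad u^THu\ge cq_0^m\|u\|_2^2-2\sigma(|u|)^2.$$

Given $\epsilon\in(0,1]$, take the least $m\ge m_0$ with $q_0^{-m}\le\epsilon$. Then $(Q/q_0)^m=q_0^{m\alpha}\le C\epsilon^{-\alpha}$. In case (a) this proves (11). In case (b) it proves
$$\|u\|_2^2\le C\big(\epsilon^{-\alpha}\sigma(u)^2+\epsilon\,\sigma(|u|)^2\big).$$
If $\sigma(u)=0$, letting $\epsilon\to0$ shows that $u=0$. Otherwise take $\epsilon=(\sigma(u)/\sigma(|u|))^{2/(1+\alpha)}$, which is at most $1$ because $\Sigma$ has nonnegative entries. This gives (12). The last assertions follow from $\sigma(|u|)^2\le\min\{\frac{\pi^2}6\|u\|_1^2,\ \lambda_{\max}(\Sigma)\|u\|_2^2\}$. ∎

### 3.3 Optimality of the Exponent

The next result shows that neither (11) nor (12) holds for any $\alpha<\alpha_\infty$. The threshold in (11) is therefore exact.

**Theorem 2** *For every $N\ge1$ there are a law in $\mathcal E_{N+1}(\rho)$ and a vector $u$ such that*
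$$\|u\|_1\le1,\qquad\sigma(u)\le N^{-1/2},\qquad\|u\|_\infty\ge cN^{-1/(2+2\alpha_\infty)}.$$

*Proof:* Take $r=\sqrt2$, and choose $m\ge0$ with $Q^{2m}\le N<Q^{2m+2}$. We first construct a signed measure $\nu$ on $[0,\rho]$ that imitates the point mass at $1$. Let $\nu$ be the image under $J^{-1}$ of
$$\Big(1+2\sum_{l=1}^mT_l(J(1))T_l(t)\Big)\frac{dt}{\pi\sqrt{1-t^2}},\qquad-1<t<1.$$
Since $|T_l(J(1))|\le q^l$, its total variation $V$ satisfies $1\le V\le Cq^m$.

The function $F=(J^{-1})^k$ is analytic and bounded by $2^{k/2}$ in the ellipse. By Bernstein's estimate [24, Theorem 8.1], $F=\sum_la_lT_l$ there, with $|a_l|\le2\cdot2^{k/2}Q^{-l}$. Orthogonality gives $\int z^kd\nu=\sum_{l\le m}a_lT_l(J(1))$, while $F(J(1))=1$. Therefore
$$\Big|1-\int z^k\,d\nu\Big|\le C2^{k/2}(q/Q)^m\qquad(k\ge1). \tag{15}$$

Draw $z_1,\dots,z_N$ independently from $|\nu|/V$. Put $w_j=\pm V/N$, according to the sign of $d\nu/d|\nu|$ at $z_j$. Then $\sum_jw_jz_j^k$ has mean $\int z^kd\nu$ and variance at most $V^2/N$.

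For each outcome we build a set design. Let $S_0$ be a probability space carrying independent events of probabilities $z_1,\dots,z_N$. Let $S_j$ be the $j$th event together with a new atom of mass $1-z_j$. For distinct $i,j\ge1$ we have $\mu(S_0\cap S_j)=z_j$ and $\mu(S_i\cap S_j)=z_iz_j$, so the law is in $\mathcal E_{N+1}(\rho)$. For $v=(1,-w_1,\dots,-w_N)$, (9) gives
$$\sigma(v)^2=\sum_{k\ge1}c_k\Big[\Big(1-\sum_jw_jz_j^k\Big)^2+\sum_jw_j^2(1-z_j^{2k})\Big].$$
By (15), the expectation of this quantity is at most
$$C\varphi(2)(q/Q)^{2m}+2\varphi(1)V^2/N\le Cq^{2m}/N.$$
Fix an outcome satisfying this bound, and put $u=v/(Cq^m)$ with $C$ large. The conclusions follow from $\|v\|_1=1+V$ and from $q^m\le N^{1/(2+2\alpha_\infty)}$, which holds by (10). ∎

## 4 Recovery Bounds

We now supply the two inputs of (6), and then turn to minimax estimation.

### 4.1 Regularization Parameter

We use Bernstein's inequality [25] in the following form. Let $\xi$ have independent centered entries whose sub-exponential norms are bounded by an absolute constant. For fixed $v$ and $t>0$, with probability at least $1-2e^{-t}$,
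$$|\langle v,\xi\rangle|\le C(\|v\|_2\sqrt t+\|v\|_\infty t). \tag{16}$$

**Lemma 2** *Let $b_R=\sup_{u\ne0}\|u\|_1/R(u)$ and $\lambda_0=\sqrt{\log p/n}+(\log p)(\log n)/n$. With probability at least $1-1/n-1/p$,*
$$R^*(X^T\omega/n)\le Cb_R\lambda_0.$$

*Proof:* By Chebyshev's inequality and a union bound, $\|\omega\|_2\le C\sqrt n$ and $\|\omega\|_\infty\le C\log n$ with probability at least $1-1/n$. Condition on $\omega$ and apply (16) to each column of $X$ with $t=3\log p$. Then use $R^*\le b_R\|\cdot\|_\infty$. ∎

### 4.2 The RE condition

#### 4.2.1 A Sufficient Number of Samples

The following lemma transfers Theorem 1 to the sample. It uses only the entrywise bound $Ee^{|x_j|/2}\le C$.

**Lemma 3** *Let $M\ge3$ and $n\ge CM\log^4M\log p$. With probability at least $1-1/p$, every $u\in\mathbb R^p$ satisfies*
$$\sigma(u)\le C\sqrt{\log M}\,\frac{\|Xu\|_2}{\sqrt n}+\frac{\|u\|_1}{\sqrt M}. \tag{17}$$

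*Proof:* It suffices to treat $u$ with $\|u\|_1=1$ and $\sigma^2:=\sigma(u)^2\ge1/M$. Let $P$ be the law of $x$ and $P_n$ the empirical law of the rows. Put $B=C_0\log M$, where $C_0$ is a large absolute constant. Let $\bar x$ be $x$ with its entries clipped to $[-B,B]$, and let $\tilde x_j=|x_j-\bar x_j|$. Then $E\tilde x_j^2\le1/(4M)$ and $Ee^{\tilde x_j/2}\le1+Ce^{-B/2}$.

*Choosing a level.* The variable $Y=|\langle u,\bar x\rangle|$ satisfies $Y\le B$ and $EY^2\ge\sigma^2/4$. Let $\mathcal T$ be the set of powers of two in $[1/(8\sqrt M),B]$, so that $|\mathcal T|\le B$. We have
$$Y^2\le\frac1{16M}+4\sum_{\tau\in\mathcal T}\tau^2\,\mathbb 1[Y\ge\tau].$$
Taking expectations, we find $\tau\in\mathcal T$ such that
$$\beta:=P(Y\ge\tau)\ge\frac{\sigma^2}{32B\tau^2}\ge\beta_\tau:=\frac1{32MB\tau^2}. \tag{18}$$

*Two events not depending on $u$.* For $\tau\in\mathcal T$ let
$$k_\tau=\lceil32(B/\tau)^2\log(200/\beta_\tau)\rceil\le CB^3/\tau^2.$$
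Let $\mathcal N_\tau$ be the set of averages of $k_\tau$ signed standard basis vectors. For $v\in\mathcal N_\tau$ put $F_{v,\tau}=\{|\langle v,\bar x\rangle|\ge3\tau/4\}$.

The first event is that $P_n(F_{v,\tau})\ge P(F_{v,\tau})/2$ for all $\tau$ and $v\in\mathcal N_\tau$ with $P(F_{v,\tau})\ge\beta_\tau/2$. By Chernoff's bound it fails with probability at most $\sum_\tau(2p)^{k_\tau}e^{-n\beta_\tau/16}$. This is at most $1/(2p)$ when $n\ge CMB^4\log p$.

The second event is that every $\tilde x_j$ has empirical mean at most $\delta=1/(1280MB^2)$. It fails with probability at most
$$p\exp\big(n(Ce^{-B/2}-\delta/2)\big)\le pe^{-n\delta/4}\le1/(2p).$$

*Approximation.* Suppose both events hold, and fix $u$ and its level $\tau$. Let $v$ be the average of $k_\tau$ independent vectors, each equal to $\operatorname{sign}(u_j)e_j$ with probability $|u_j|$. For each fixed $x$, Hoeffding's inequality shows that $|\langle u-v,\bar x\rangle|>\tau/4$ with probability at most $2e^{-k_\tau\tau^2/(32B^2)}\le\beta/100$. By Fubini's theorem, some $v\in\mathcal N_\tau$ satisfies
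$$(P+P_n)\big(|\langle u-v,\bar x\rangle|>\tau/4\big)\le\beta/50.$$
For this $v$ we obtain, in turn, $P(F_{v,\tau})\ge0.98\beta$, $P_n(F_{v,\tau})\ge0.49\beta$ and $P_n(Y\ge\tau/2)\ge0.47\beta$. Markov's inequality and the second event give
$$P_n\big(|\langle u,x-\bar x\rangle|>\tau/4\big)\le4\delta/\tau\le\beta/10.$$
Hence $P_n(|\langle u,x\rangle|\ge\tau/4)\ge\beta/3$. By (18), $\|Xu\|_2^2/n\ge\tau^2\beta/48\ge c\sigma^2/B$. ∎

**Theorem 3** *Let the design law be in $\mathcal E_p(\rho)$. Let $\alpha>\alpha_2$, $s\ge3$ and $\Lambda=\min\{s,\lambda_{\max}(\Sigma)\}$. If $n\ge Cs\Lambda^\alpha\log^4s\log p$, then with probability at least $1-1/p$,*
$$\inf_{u\in A_s}\frac1n\|Xu\|_2^2\ge\frac{c}{\Lambda^\alpha\log s}.$$
*In particular, if $n\ge Cs^{1+\alpha}\log p$, the infimum is at least $cs^{-\alpha}$ with the same probability.*

*Proof:* By (3), $\sigma(u)^2\ge c'\Lambda^{-\alpha}$ on $A_s$ for some $c'\in(0,1]$. Apply Lemma 3 with $M=4s\Lambda^\alpha/c'$. The last term of (17) is then at most $\sigma(u)/2$, and $\log M\le C\log s$. For the final statement, use $\Lambda\le s$ and an exponent in $(\alpha_2,\alpha)$ to absorb the logarithms. ∎

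#### 4.2.2 A Necessary Number of Samples

A direction of small variance becomes a kernel vector once independent covariates are added.

**Lemma 4** *Fix a design law in $\mathcal E_p(\rho)$ and a vector $u$. Append to $X$ an independent $n\times N'$ matrix $X'$ of i.i.d. centered Gumbel entries, where $N'=\lceil Cn^2\rceil$. The new law is in $\mathcal E_{p+N'}(\rho)$. With probability at least $0.9$, there is $v$ with $Xu+X'v=0$ and $\|v\|_1\le5\sqrt n\,\sigma(u)$.*

*Proof:* The new pairs have $d_{ij}=0$. Since $E\|X'X'^T/N'-\frac{\pi^2}6I\|_F^2=O(n^2/N')$, we have $X'X'^T\succeq N'I$ with probability at least $0.95$. Also $\|Xu\|_2\le5\sqrt n\,\sigma(u)$ with probability at least $0.96$. On these events, $v=-X'^T(X'X'^T)^{-1}Xu$ satisfies $\|v\|_1\le\sqrt{N'}\|v\|_2\le\|Xu\|_2$. ∎

**Theorem 4** *(a) If $n\le cs^{1+\alpha_\infty}$, there is a law in $\mathcal E_p(\rho)$, with $p\le Cn^2$, for which $\ker X$ meets $A_s$ with probability at least $0.9$.*

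*(b) There is $\alpha_0(\rho)>0$ such that the following holds for infinitely many $s$ and all $n\le cs^{1+\alpha_0}$. For some law in $\mathcal E_p(\rho)$ with $p\le s+Cn^2$ and some fixed $s$-sparse $\theta^*$, with probability at least $0.9$, $\theta^*$ does not minimize $\|\theta\|_1$ subject to $X\theta=X\theta^*$. Moreover $\alpha_0\sim\alpha_\infty$ as $\rho\to0$, and $\alpha_0\to\infty$ as $\rho\to1$.*

*Proof:* (a) Apply Lemma 4 to the vector of Theorem 2 with $N=n$. The kernel vector $(u,v)$ has $\ell_1$ norm at most $6$ and $\ell_2$ norm at least $cn^{-1/(2+2\alpha_\infty)}$. Its normalization is therefore in $A_s$.

(b) Put $\eta=\min(\rho,1/2)$, $\beta=\max(0,2\rho-1)$ and $a=\lceil e^2/\eta\rceil\ge15$. Let $L$ be the least positive integer with $e^{\eta L}\ge6aL$. For $K\ge1$ let $s=(6aL)^K$.

Consider words of length $LK$ over $a$ letters. By Chernoff's bound, the proportion that agree with a given word in at least $\eta LK$ places is at most $(e/(a\eta))^{\eta LK}\le1/s$. Greedy selection gives $s$ words whose pairwise agreement fractions $G_{ij}$ are below $\eta$.

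Let $S_j$ consist of a common atom of mass $\beta$ and the $LK$ position–letter pairs of the $j$th word, each of mass $(1-\beta)/(LK)$. For $i\ne j$ we have $\mu(S_i\cap S_j)=\beta+(1-\beta)G_{ij}\le\rho$. By (9),
$$\Sigma=\sum_{k\ge0}b_kG^{\circ k},\qquad\text{where}\quad\sum_{k\ge0}b_kz^k=\varphi(\beta+(1-\beta)z)\quad\text{and}\quad b_k\ge0.$$
Here $G^{\circ k}$ is the entrywise power. Evaluating at $z_*=(2-\beta)/(1-\beta)$ gives $\sum_{k>K}b_k\le\varphi(2)z_*^{-K}$.

The matrix $G$ is the Gram matrix of unit vectors in $\mathbb R^{aLK}$. Counting polynomials of degree at most $K$ shows that $\sum_{k\le K}b_kG^{\circ k}$ has rank at most
$$\binom{aLK+K}{K}\le(e(aL+1))^K\le(3aL)^K\le s/2.$$
Let $\Pi$ be the orthogonal projection onto its kernel, and let $g$ be a standard Gaussian vector. Then
$$E\sigma(\Pi g)^2\le s\varphi(2)z_*^{-K},\qquad E\|\Pi g\|_1=\sqrt{2/\pi}\sum_j\sqrt{\Pi_{jj}}\ge\sqrt{2/\pi}\operatorname{tr}\Pi\ge s/3.$$
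Hence some nonzero $u\in\mathbb R^s$ satisfies $\sigma(u)\le Cs^{-(1+\alpha_0)/2}\|u\|_1$, where $\alpha_0=\log z_*/\log(6aL)$.

For $n\le cs^{1+\alpha_0}$, Lemma 4 gives $v$ with $\|v\|_1<\|u\|_1$. The vector $(0,-v)$ has the same measurements as $\theta^*=(u,0)$ and a smaller $\ell_1$ norm.

As $\rho\to0$, we have $z_*=2$ and $aL=\rho^{-2+o(1)}$, so $\alpha_0\sim\alpha_\infty$ by (5). As $\rho\to1$, $a$ and $L$ stay fixed while $z_*\to\infty$. ∎

### 4.3 Error Bounds for Regularized Estimators

For any norm, $A\subseteq A_{\bar s}$ with $\bar s=\max\{3,(b_R\Psi)^2\}$. Combining (6), Lemma 2 and Theorem 3 gives the following bound.

**Corollary 1** *Let the design law be in $\mathcal E_p(\rho)$, and let $\alpha>\alpha_2$. If $n\ge C\bar s^{1+\alpha}\log p$ and $\lambda_n=Cb_R\lambda_0$, then with probability at least $1-1/n-2/p$,*
$$\|\hat\theta-\theta^*\|_2\le C\bar s^{1/2+\alpha}\lambda_0.$$

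For the $\ell_1$ norm and $s$-sparse $\theta^*$, we have $b_R=1$ and $\Psi\le4\sqrt s$. For the group-sparse norm over a partition into groups of size at most $m_{\mathcal G}$, with $s_{\mathcal G}$ active groups, we have $b_R\le\sqrt{m_{\mathcal G}}$ and $\Psi\le4\sqrt{s_{\mathcal G}}$ [18].

**Corollary 2** *In the same setting, if $n\ge Cs^{1+\alpha}\log p$ and $n\ge\log p\log^2n$, the Lasso satisfies*
$$\|\hat\theta-\theta^*\|_2\le Cs^\alpha\sqrt{\frac{s\log p}n}$$
*with probability at least $1-1/n-2/p$. The group Lasso satisfies the same statement with $s=m_{\mathcal G}s_{\mathcal G}$.*

Without noise, Theorem 3 applied to $A_{4s}$ shows that $\ell_1$ minimization recovers all $s$-sparse vectors from $Cs^{1+\alpha}\log p$ samples.

### 4.4 The Minimax Rate over the $\ell_1$ Ball

For each $j$ define
$$v_j\in\operatorname*{argmin}_{v\in\mathbb R^n}\ \|e_j-X^Tv\|_\infty+\|v\|_2\log p,\qquad\tilde\theta_j=\langle v_j,y\rangle. \tag{19}$$
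These are convex programs, and they use neither $\rho$ nor the design law.

**Theorem 5** *(a) Let $\alpha>\alpha_\infty$. For every law in $\mathcal E_p(\rho)$ and every $\theta^*$ with $\|\theta^*\|_1\le1$, with probability at least $1-2/p$,*
$$\|\tilde\theta-\theta^*\|_\infty\le C\Big(\frac{\log^2p}n\Big)^{1/(2+2\alpha)}.$$

*(b) Let $p>n$ and let the noise be standard Gaussian. There is a law in $\mathcal E_p(\rho)$ under which every estimator, for some $\theta^*$ with $\|\theta^*\|_1\le1$, has $\ell_\infty$ error at least $cn^{-1/(2+2\alpha_\infty)}$ with probability at least $1/4$.*

*Proof:* (a) We have $|\tilde\theta_j-\theta^*_j|\le\|e_j-X^Tv_j\|_\infty+|\langle v_j,\omega\rangle|$. Apply (16) conditionally on $X$. With probability at least $1-1/p$, each coordinate error is at most $C$ times the corresponding minimum in (19).

It remains to bound these minima. Put $N=n/\log^2p$. We may assume that $N$ exceeds a large constant, since otherwise $v=0$ suffices. Fix $\alpha'\in(\alpha_\infty,\alpha)$ and let $\epsilon=N^{-1/(2+2\alpha')}$, so that $\epsilon^{-\alpha'}N^{-1/2}=\epsilon$. Combine (11) for $\alpha'$ with Lemma 3 for $M=cN/\log^4N$. With probability at least $1-1/p$, all $u$ and $j$ satisfy
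$$|u_j|\le\delta\Big(\frac{\|Xu\|_2}{\log p}+\|u\|_1\Big),\qquad\text{where }\delta=C\epsilon\log^2N.$$
The right side is the support function of the compact convex set
$$\{X^Tv+z:\ \|v\|_2\le\delta/\log p,\ \|z\|_\infty\le\delta\}.$$
This set therefore contains $e_j$. So the minimum in (19) is at most $2\delta\le CN^{-1/(2+2\alpha)}$.

(b) Take the law and the vector $u$ of Theorem 2 with $N=n$, padded with independent covariates and zero coefficients. The laws of $(X,y)$ under $\theta^*=0$ and $\theta^*=u$ have Kullback–Leibler divergence $n\sigma(u)^2/2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under one of them, any estimator has error at least $\|u\|_\infty/2$ with probability at least $1/4$. ∎

For $n<p\le\exp(n^{o(1)})$, the minimax rate is thus $n^{-U_{\sqrt2}(1)/2+o(1)}$. The number $U_{\sqrt2}(1)$ is the probability that planar Brownian motion started at $1$ reaches the circle of radius $\sqrt2$ before the segment $[0,\rho]$. For Gaussian designs with correlations in $[0,\rho]$, the array example of Section 1 shows that the minimax error does not tend to zero.

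## 5 Conclusions

For extreme-value covariates, a constant bound on pairwise tail dependence rules out multicollinearity of every order. Sparse estimation then needs no separate assumption on the population covariance, at the price of a polynomial factor in the sparsity that cannot be removed for $\ell_1$ minimization.

We determined the exponent exactly in $\ell_\infty$. In $\ell_2$ we located it only within $[\alpha_\infty,\alpha_2]$, and for exactly sparse signals our lower bound $\alpha_0$ is weaker still when $\rho$ is close to one. Closing these gaps, and treating maxima over blocks of finite length, remain open.
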